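# On converse Berry–Esseen bounds for geometric sums of centered random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry–Esseen bounds for geometric sums can be derived from the central limit theorem by conditioning on the index. We determine how much this step can lose. Suppose that the normalized geometric sums of a centered sequence are within $O(\sqrt p)$ of the Laplace law of variance one in the Kolmogorov distance. Then the central limit theorem holds at the rate $n^{-1/2}$ for i.i.d. summands of variance one, $n^{-1/4}(\log n)^{-1/2}$ for independent summands of variance one, $n^{-1/6}$ for independent summands with bounded variances, and $(\log n)^{-1/2}$ for martingale differences with bounded variances. All four rates are optimal. For independent nondegenerate summands with bounded third moments, a true error $O(p^\gamma)$ with $0<\gamma\le1/2$ forces Döbler's bound to be $O(p^{\gamma/2})$, and this order is attained. If the variances only converge in the Cesàro sense, no such relation between powers holds.

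## 1. Introduction

Let $X_1,X_2,\dots$ be centered random variables with finite variances $\sigma_j^2$, and put $S_n=\sum_{j\le n}X_j$ and $V_n=\sum_{j\le n}\sigma_j^2$. The associated geometric sum is
$$W_p=\sqrt p\,S_{N_p},$$
where $N_p$ is independent of the summands and $P(N_p=n)=p(1-p)^{n-1}$ for $n\ge1$. With $d_{\mathcal K}$ the Kolmogorov distance, we compare
$$\Delta(p)=d_{\mathcal K}\bigl(\mathcal L(W_p),\operatorname{Laplace}(0,1/\sqrt2)\bigr)\quad\text{and}\quad\delta_n=d_{\mathcal K}\bigl(\mathcal L(S_n/\sqrt n),N(0,1)\bigr).$$
Both limit laws have variance one. The conditioning argument of Döbler [Dö] gives
$$\Delta(p)\le E[\delta_{N_p}]+12p.\tag{1.1}$$
For independent summands with $\sigma_j>0$, finite third moments and $V_n/n\to1$, Theorem 3.5 of [Dö] estimates the right-hand side by
$$B(p)=12p+E\min\Bigl(\Bigl|1-\frac{V_{N_p}}{N_p}\Bigr|,\Bigl|1-\frac{N_p}{V_{N_p}}\Bigr|\Bigr)+C_{\mathcal K}E\Bigl[V_{N_p}^{-3/2}\sum_{j\le N_p}E|X_j|^3\Bigr],$$
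where $C_{\mathcal K}$ is the Berry–Esseen constant. For i.i.d. summands this has order $\sqrt p$.

Much is known in this direction. Toda [To] proves convergence under a Lindeberg-type condition. Pike and Ren [PiR], Gaunt [Ga] and Slepov [Sl] obtain error bounds by Stein's method, and the bound of [Sl] in the ideal metric of order three is optimal. Shevtsova [Sh] treats mixed Poisson indices. In the opposite direction there are converses to the transfer theorems, see [Sz] and [GK], but these concern weak convergence. We know of no earlier converse with sharp rates.

Our aim is to find the best converse of (1.1). This is a Tauberian problem, because the law of $S_{N_p}$ is the Abel mean of the laws of the $S_n$. In the classical theory, a power rate for Abel means yields only a logarithmic rate for the sequence ([Fr], [Ko, Ch. VII]). We show that martingales behave in this way, whereas independent summands with bounded variances retain a power rate. If $\Delta(p)=O(p^\gamma)$ with $0<\gamma\le1/2$, the conclusions are as follows.

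| Summands | Bound on $\delta_n$ | Theorem |
|---|---|---|
| i.i.d., $\sigma_j=1$ | $O(n^{-\gamma})$ | 3.5 |
| independent, $\sigma_j=1$ | $O(n^{-\gamma/2}(\log n)^{-1/2})$ | 3.4 |
| independent, $\sup_j\sigma_j<\infty$ | $O(n^{-\gamma/3})$ | 3.1 |
| martingale differences, $V_n=O(n)$ | $O((\log n)^{-1/2})$ | 3.6 |

The first line is an equivalence, and we construct examples attaining each of the other three. In the third case we also prove $E[\delta_{N_p}^2]=O(p^\gamma)$. On this scale of rates, therefore, (1.1) can be improved at most to its square, and the same holds for $B(p)$ when the third moments are bounded. Under the assumptions of [Dö] alone, $B(p)$ can exceed any prescribed positive power of $p$ while $\Delta(p)=O(\sqrt p)$ (Theorem 3.7).

Section 2 contains the general estimates. Its main ingredient is a combination of characteristic functions at two frequencies in which the linear effect of variance fluctuations cancels and the quadratic effect has a sign. Section 3 applies these estimates to each class of summands and gives the examples.

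## 2. Abstract converse results

Fix $0<\gamma\le1/2$. Our basic hypothesis is
$$\Delta(p)=O(p^\gamma)\qquad(p\downarrow0).\tag{R}$$
Positive constants $c,C$ may depend on $\gamma$ and on the sequence of summands, but not on $m,n,p$ or space variables. We write $\zeta$ for a standard normal variable and $\Phi$ for its distribution function. A *dyadic* integer is a power of two.

By Proposition 2.5 of [Dö] and the bound $d_{\mathcal K}(\mathcal L(pN_p),\operatorname{Exp}(1))\le12p$ of [PeR], the quantity
$$D(p)=\sup_x\Bigl|\sum_{m\ge1}p(1-p)^{m-1}\bigl(P(S_m\le x)-\Phi(x/\sqrt m)\bigr)\Bigr|$$
satisfies $|D(p)-\Delta(p)|\le12p$. Hence (R) is equivalent to $D(p)=O(p^\gamma)$. We also use the elementary bounds
$$E[N_p^{-\beta}]=O(p^\beta),\qquad\sum_{n\text{ dyadic}}p\,n^{1-\beta}(1+pn)(1-p)^{n-1}=O(p^\beta)\qquad(0<\beta<1).\tag{2.1}$$

Given a scale $n$, we always write $\tau=m/n$ and $Y_j=X_j/\sqrt n$. For $s\ge1/2$ let
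$$H_{n,s}(y)=\frac1n\sum_{m\ge1}e^{-s\tau}\bigl(P(S_m\le y\sqrt n)-P(\sqrt m\,\zeta\le y\sqrt n)\bigr).$$
Then $|H_{n,s}|\le D(1-e^{-s/n})/s$, so (R) implies
$$\sup_{s\ge1/2}\ \sup_y|H_{n,s}(y)|\le Cn^{-\gamma}.\tag{2.2}$$
If $E[S_m^2]=O(m)$, Chebyshev's inequality shows that the total variation of $H_{n,s}$ on $\{|y|\ge R\}$ is at most $CR^{-2}$.

Until the end of the proof of Proposition 2.2, the summands are independent with $\sup_j\sigma_j<\infty$. Let $\varphi_m$ be the characteristic function of $S_m$, and define
$$z_m(u)=\frac{\tau u^2}2+\sum_{j\le m}\bigl(Ee^{iuY_j}-1\bigr),\qquad a_m=\operatorname{Re}z_m.$$
Note that $a_m(u)\le\tau u^2/2$. Since $|Ee^{iuY_j}-1|\le Cu^2/n$, and $|e^w-1-w|\le|w|^2/2$ for $\operatorname{Re}w\le0$, comparing the products factor by factor gives
$$\bigl|\varphi_m(u/\sqrt n)-e^{-\tau u^2/2}e^{z_m(u)}\bigr|\le C\tau u^4/n.\tag{2.3}$$
Consequently, uniformly in $s\ge1/2$ and $|u|\le4$,
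$$\frac1n\sum_me^{-(s+u^2/2)\tau}\bigl(e^{z_m(u)}-1\bigr)=\int e^{iuy}\,dH_{n,s}(y)+O(1/n).\tag{2.4}$$

We measure large summands and variance fluctuations by
$$\kappa_m=\sum_{j\le m}E\min(Y_j^4,1),\qquad k_m=\sum_{j\le m}E\min\Bigl(\frac{X_j^4}{m^2},1\Bigr),\qquad e_m=\tau-\sum_{j\le m}E\bigl[Y_j^2;|Y_j|\le1\bigr].$$
The sequence $(k_m)$ is bounded and does not depend on $n$. Moreover,
$$\min(\tau^2,1)\,k_m\le\kappa_m\le\max(\tau^2,1)\,k_m.\tag{2.5}$$
Finally, fix a smooth probability density $\chi$ supported in $[1,2]$, and write $\langle f\rangle=\int f(u)\chi(u)\,du$.

**Lemma 2.1.** *Let $Q_m(u)=\operatorname{Re}\bigl(e^{z_m(2u)}-4e^{z_m(u)}+3\bigr)$. There is $\tau_0\in(0,1]$, independent of $n$, such that*

(a) *$\langle Q_m\rangle\ge c\,(\langle a_m^2\rangle+\kappa_m)$ if $\tau\le\tau_0$;*

(b) *$\langle Q_m\rangle\ge-Ce^{11\tau}k_m$ for all $m$.*

*Proof.* Let $u\in[1,2]$, $a=a_m(u)$ and $b=\operatorname{Im}z_m(2u)$. The identity $\cos2y-4\cos y+3=2(1-\cos y)^2$ gives
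$$a_m(2u)=4a+\Gamma,\qquad\Gamma=2\sum_{j\le m}E(1-\cos uY_j)^2.$$
Since $a_m(2u)\le8\tau$, $\cos b\ge1-b^2/2$ and $e^\Gamma\ge1+\Gamma$, we obtain
$$Q_m(u)\ge(e^a-1)^2(e^{2a}+2e^a+3)+e^{4a}\Gamma-\tfrac12e^{8\tau}b^2.\tag{2.6}$$
The summands are centered, so $b=\sum_{j\le m}E(\sin2uY_j-2uY_j)$. By the Cauchy–Schwarz inequality,
$$b^2\le C\Bigl(\sum_{j\le m}E\bigl[|Y_j|\min(Y_j^2,1)\bigr]\Bigr)^2\le C\tau\kappa_m.\tag{2.7}$$
Together with (2.5), this proves (b).

The function $y\mapsto\int(1-\cos uy)^2\chi(u)\,du$ is continuous and positive for $y\ne0$. It has order $y^4$ at zero and tends to $3/2$ at infinity. Hence $\langle\Gamma\rangle\ge c\kappa_m$. For $\tau\le1$ we have $|a|\le C$, so (2.6) and (2.7) give
$$\langle Q_m\rangle\ge c\,(\langle a_m^2\rangle+\kappa_m)-C\tau\kappa_m.$$
This proves (a) for small $\tau_0$. ∎

**Proposition 2.2.** *Let the summands be independent with bounded variances, and assume (R). Then $k_n=O(n^{-\gamma})$. Moreover, there is an integer $L\ge24$ such that, at the scale $n=L\nu$,*
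$$\frac1\nu\sum_{m=\nu}^{2\nu}e_m^2\le C\nu^{-\gamma}\qquad(\nu\ge1).\tag{2.8}$$

*Proof.* Let $L\ge\max(24,2/\tau_0)$ be an integer. Until we fix $L$, the constants do not depend on it. Put
$$w_m=\frac1n\int e^{-(L+\lambda)\tau}\chi(\lambda)\,d\lambda,\qquad\text{so that}\qquad e^{-(L+2)\tau}\le nw_m\le e^{-L\tau}.$$
We first claim that
$$\Bigl|\sum_mw_m\int\bigl(e^{z_m(ru)}-1\bigr)\chi(u)\,du\Bigr|\le Cn^{-\gamma}\qquad(r=1,2).\tag{2.9}$$
Replace the variable $\lambda$ by $s=L+\lambda-r^2u^2/2\in[L-7,L+2]$. By (2.4), the sum equals
$$\int_{L-7}^{L+2}\!\int h_s\,dH_{n,s}\,ds+O(1/n),\qquad h_s(y)=\int e^{iruy}\chi(u)\,\chi\bigl(s-L+r^2u^2/2\bigr)\,du.$$
Two integrations by parts in $u$ give $|h_s'(y)|\le C/(1+y^2)$. An integration by parts in $y$ and (2.2) now prove (2.9).

It follows that $|\sum_mw_m\langle Q_m\rangle|\le Cn^{-\gamma}$. Let $K(x)=\sup_{m\ge x}k_m$, which is finite. For $\tau>\tau_0$ we have $e^{-(L-11)\tau}\le e^{-L\tau_0/2}e^{-\tau}$. Lemma 2.1 therefore yields
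$$\sum_{m\le\tau_0n}w_m\bigl(\langle a_m^2\rangle+\kappa_m\bigr)\le Cn^{-\gamma}+Ce^{-L\tau_0/2}K(\tau_0n).\tag{2.10}$$
Take $n=L\nu$. For $\nu\le m\le2\nu$ we have $m\le\tau_0n$, $w_m\ge e^{-3}/(L\nu)$ and $\kappa_m\ge\kappa_\nu\ge L^{-2}k_\nu$. Hence
$$k_\nu\le CL^3\nu^{-\gamma}+CL^3e^{-L\tau_0/2}K(\nu).$$
Fix $L$ so large that the coefficient of $K(\nu)$ is at most $1/2$. Taking the supremum over all indices from $\nu$ on gives $K(\nu)=O(\nu^{-\gamma})$.

Now (2.10) shows that $\nu^{-1}\sum_{m=\nu}^{2\nu}\langle a_m^2\rangle=O(\nu^{-\gamma})$. By Taylor's formula, $a_m(u)=u^2e_m/2+O(\kappa_m)$ on $[1,2]$, and $\kappa_m\le k_n$ for these $m$. This proves (2.8). ∎

The logarithmic factors come from the following version of Freud's method of one-sided approximation [Fr].

**Lemma 2.3.** *There is an absolute constant $C_0$ with the following property. Let $n,d\ge1$ be integers, let $\alpha,\varepsilon,y_j\ge0$, and let $x_j$ be real numbers with $\sum_{j\ge1}|x_j|e^{-j/n}<\infty$. Suppose that*
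$$x_j\ge-\alpha\Bigl(\frac1n+\frac1{\sqrt{jn}}\Bigr)-y_j\quad(j\ge1),\qquad\Bigl|\sum_jx_je^{-lj/n}\Bigr|\le\varepsilon\quad(l=1,\dots,d+1).$$
*Then*
$$\Bigl|\sum_{j\le n}x_j\Bigr|\le C_0\Bigl(\frac\alpha d+\sum_jy_je^{-j/n}\Bigr)+C_0^d\Bigl(\varepsilon+\frac\alpha{\sqrt n}\Bigr).$$

*Proof.* By Selberg's theorem [Mo, Ch. 1], the indicator of an arc lies between two trigonometric polynomials of degree at most $d$ whose difference has mean $2/(d+1)$. This difference is nonnegative, so it is at most $2d+1$ times its mean, hence at most $4$.

Put $q=e^{-1/n}$ and fix $1\le m\le n$. Take a symmetric arc, pass to even parts and substitute $z=(1+\cos\theta)/2$. This gives polynomials $r_-\le1_{[q^m,1]}\le r_+$ on $[0,1]$ of degree at most $d$, such that $r=r_+-r_-$ satisfies
$$0\le r\le4,\qquad\int_0^1\frac{r(z)\,dz}{\sqrt{z(1-z)}}=\frac{2\pi}{d+1}.$$
As $|r_\pm|\le5$ on $[0,1]$, expansion in Chebyshev polynomials shows that the absolute values of their coefficients sum to at most $C^d$. Comparison with $\sum_jx_jq^jr_\pm(q^j)$ gives
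$$\Bigl|\sum_{j\le m}x_jq^j\Bigr|\le C^d\varepsilon+4\sum_jy_jq^j+\frac\alpha n\sum_j\bigl(1+(j/n)^{-1/2}\bigr)q^jr(q^j).$$
For each $l\ge1$, the function $(1+s^{-1/2})e^{-ls}$ is decreasing, so its Riemann sum with mesh $1/n$ differs from its integral by at most $3/\sqrt n$. The last term is therefore at most
$$\frac{C^d\alpha}{\sqrt n}+\alpha\int_0^1\bigl(1+|\log z|^{-1/2}\bigr)r(z)\,dz\le\frac{C^d\alpha}{\sqrt n}+\frac{4\pi\alpha}d.$$
Partial summation over $m\le n$ removes the weights $q^j$ at the cost of a factor $2e$. ∎

For the examples we need sequences with a peak of height $1/2$, small increments and negligible Abel means. The polynomial in the proof is Herrmann's maximally flat filter [He].

**Lemma 2.4.** *For every large dyadic $n$ there is $\omega_n:\mathbb Z\to[-1,1]$, vanishing outside $(n,2n)$, such that*

(a) *$\omega_n(m_n)=1/2$ for some $m_n$;*

(b) *$\max_m|\omega_n(m)-\omega_n(m-1)|$ and $\sum_m(\omega_n(m)-\omega_n(m-1))^2$ are both $O(n^{-1}\log n)$;*

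(c) *$\bigl|\sum_mz^{m-1}\omega_n(m)\bigr|\le z^n/n$ for $0<z\le1$.*

*Proof.* Let $d=2\log_2n+1$, $\ell=\lfloor n/(2d+2)\rfloor$ and
$$\Pi(z)=4^{-d}\sum_{d/2<j\le d}\binom dj(-1)^j(1-z)^{2j}(1+z)^{2(d-j)}=\sum_{k=0}^{2d}c_kz^k.$$
On $[0,1]$ each product $(1-z)^{2j}(1+z)^{2(d-j)}$ is at most $1$, so $|\Pi|\le2^{-d}$ there.

On the unit circle, $e^{-id\theta}\Pi(e^{i\theta})$ is the probability that a $\operatorname{Binomial}(d,\sin^2(\theta/2))$ variable exceeds $d/2$. Since $d$ is odd, its values at $\theta$ and $\theta+\pi$ add up to $1$. Thus $c_d=1/2$ and, by Parseval's identity, $\sum c_k^2\le1$.

Define
$$\omega_n(m)=\sum_{k=0}^{2d}c_k\Bigl(1-\Bigl|\frac{m-n}\ell-k-1\Bigr|\Bigr)_+.$$
Then (a) holds with $m_n=n+(d+1)\ell$. The two quantities in (b) are at most $2/\ell$ and $4/\ell$. The sum in (c) has absolute value at most $\ell z^n|\Pi(z^\ell)|\le z^n/n$. ∎

## 3. Applications

In the examples, $n$ runs through the sufficiently large dyadic integers.

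### 3.1. Bounded variances

**Theorem 3.1.** *Let $0<\gamma\le1/2$.*

(a) *If the $X_j$ are independent with bounded variances and (R) holds, then*
$$E[\delta_{N_p}^2]=O(p^\gamma)\qquad\text{and}\qquad\delta_n=O(n^{-\gamma/3}).$$

(b) *There are independent centered normal $X_j$ with $\frac12\le\sigma_j^2\le\frac32$ and $V_n/n\to1$ for which (R) holds, $E[\delta_{N_p}]\asymp p^{\gamma/2}$ as $p\downarrow0$, and $\limsup n^{\gamma/3}\delta_n>0$.*

*Proof.* (a) Let $n=L\nu$ as in Proposition 2.2, let $\nu\le m\le2\nu$, and put $\bar Y_j=Y_j1_{\{|Y_j|\le1\}}$. Truncation changes $\sum_{j\le m}Y_j$ with probability at most $\kappa_m$. By centering and the Cauchy–Schwarz inequality,
$$\sum_{j\le m}|E\bar Y_j|+\sum_{j\le m}E|\bar Y_j|^3\le C\sqrt{\kappa_m}.$$
The truncated sum thus has variance $\tau-e_m+O(\kappa_m)$, where $1/L\le\tau\le2/L$. The Berry–Esseen theorem [Fe] and a comparison of two normal laws give
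$$\delta_m\le C(|e_m|+\sqrt{\kappa_m})\le C(|e_m|+\nu^{-\gamma/2}).\tag{3.1}$$
Here we may assume that $|e_m|+\sqrt{\kappa_m}$ is small, since otherwise the bound is trivial. By (2.8), $\sum_{m=\nu}^{2\nu}\delta_m^2\le C\nu^{1-\gamma}$, and (2.1) proves the first claim.

Next, $|e_\nu|\le C$ and $|e_{m+1}-e_m|\le C/\nu$. Hence $|e_m|\ge|e_\nu|/2$ for at least $c\nu|e_\nu|$ indices in $[\nu,2\nu]$. By (2.8),
$$|e_\nu|^3\le C\nu^{-\gamma},\tag{3.2}$$
and (3.1) proves the second claim.

(b) For integers $a$ and $\ell$, call
$$m\mapsto\tfrac12(\ell-|m-a-\ell|)_+-\tfrac12(\ell-|m-a-3\ell|)_+$$
a wave of size $\ell$. It vanishes outside $(a,a+4\ell)$ and its values sum to zero. Place one wave of size $\lfloor n^{1-\gamma/3}\rfloor$ in $[n,3n/2]$. Fill $[3n/2,2n]$ with as many consecutive waves of size $\lfloor n^{1-\gamma/2}\rfloor$ as fit. The waves in $[n,2n]$ satisfy
$$\sum\ell^3\le Cn^{3-\gamma},\qquad\sum\ell^2\asymp n^{2-\gamma/2}.$$
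Let $R$ be the sum of all waves, and take normal summands with $V_m=m+R(m)$. Then $\sigma_j^2\in[\frac12,\frac32]$, $V_m/m\to1$ and $\delta_m\asymp|R(m)|/m$. The large waves give the assertion on the upper limit. Also $\sum_{n\le m<2n}\delta_m\asymp n^{1-\gamma/2}$, which gives $E[\delta_{N_p}]\asymp p^{\gamma/2}$.

It remains to verify (R). Let $G(v)=\Phi(x/\sqrt v)$. Uniformly in $x$, we have $|G^{(i)}(v)|\le C_iv^{-i}$, and so
$$P(S_m\le x)-G(m)=R(m)G'(m)+O\bigl(R(m)^2/m^2\bigr).$$
For $p\le1/2$, the derivative of $p(1-p)^{v-1}G'(v)$ on $[n,2n]$ is bounded by a constant times $\theta_n=p(1-p)^{n-1}(1+pn)n^{-2}$. A wave has sum zero, so its linear term contributes $O(\theta_n\ell^3)$ to $D(p)$. Its quadratic term obeys the same bound. By (2.1), $D(p)\le C\sum_n\theta_nn^{3-\gamma}=O(p^\gamma)$. ∎

**Corollary 3.2.** *Let the $X_j$ be independent with $\sigma_j>0$ and $\sup_jE|X_j|^3<\infty$. If (R) holds, then*
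$$V_n/n=1+O(n^{-\gamma/3})\qquad\text{and}\qquad B(p)=O(p^{\gamma/2}).$$
*Neither $O$ can be replaced by $o$.*

*Proof.* Now $e_m=(m-V_m)/n+O(n^{-1/2})$ for $m\le n$. The first claim follows from (3.2). It implies $V_n\ge cn$, so the last term of $B(p)$ is $O(\sqrt p)$. The middle term is $O(p^{\gamma/2})$ by (2.8), (2.1) and the Cauchy–Schwarz inequality. The example in Theorem 3.1(b) attains both orders. ∎

**Remark 3.3.** Remark 3.6 of [Dö] states a bound with limiting variance $E[\sigma_{N_p}^2]$, in which the first two terms of $B(p)$ are replaced by $12p\sup_j\sigma_j^2/E[\sigma_{N_p}^2]$. This would make variance fluctuations harmless, but it is incorrect as stated. Take normal summands of variance $1$ for $j\le1/p$ and of variance $2$ afterwards. The stated bound is $O(\sqrt p)$. However, $W_p$ converges in law to $\sqrt{U+(U-1)_+}\,\zeta$, with $U\sim\operatorname{Exp}(1)$ independent of $\zeta$. The mixing variance is not exponential, so by uniqueness of Laplace transforms the limit is not a Laplace law. Theorems 3.4 and 3.5 of [Dö] are not affected.

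### 3.2. The case of equal variances

When the variances cannot fluctuate, the worst case comes from oscillating third moments.

**Theorem 3.4.** *Let $0<\gamma\le1/2$ and $\eta_n=n^{-\gamma/2}(\log n)^{-1/2}$.*

(a) *If the $X_j$ are independent with $\sigma_j=1$ and (R) holds, then $\delta_n=O(\eta_n)$.*

(b) *There are independent centered $X_j$ with $\sigma_j=1$ and finite third moments for which (R) holds and $\limsup\delta_n/\eta_n>0$.*

*Proof.* (a) Put
$$\rho_n=\sum_{j\le n}E\min(X_j^4/n^2,\,X_j^2/n).$$
The sequence $e_m=\sum_{j\le m}E[Y_j^2;|Y_j|>1]$ is now nonnegative and nondecreasing. At the scale $L\nu$, (2.8) therefore gives $e_\nu=O(\nu^{-\gamma/2})$. Hence $\rho_\nu\le L^2(\kappa_\nu+e_\nu)=O(\nu^{-\gamma/2})$.

From now on the scale $n$ is arbitrary. Let $\beta_j=E(\sin Y_j-Y_j)$ and $b_m=\sum_{j\le m}\beta_j$. Then $z_m(1)=a_m(1)+ib_m$, and
$$a_m(1)=\sum_{j\le m}E\bigl(\cos Y_j-1+\tfrac12Y_j^2\bigr)\asymp\sum_{j\le m}E\min(Y_j^4,Y_j^2),\qquad\beta_j^2\le\frac CnE\min(Y_j^4,1).$$
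Using monotonicity for $m\le n$ and rescaling for $m>n$, we get
$$\kappa_m\le C(1+\tau^2)n^{-\gamma},\qquad|z_m(1)|\le C(1+\tau^2)n^{-\gamma/2}.$$
Thus $e^{z_m(1)}-1=z_m(1)+O((1+\tau^4)e^{\tau/2}n^{-\gamma})$.

Apply (2.4) with $u=1$ and $s=l-1/2$. Splitting the integral at $|y|=R\ge1$ and using (2.2) bounds it by $C(Rn^{-\gamma}+R^{-2})$. With $R=n^{\gamma/3}$ we obtain, uniformly in $l\ge1$,
$$\frac1n\sum_me^{-l\tau}z_m(1)=O(n^{-2\gamma/3}).$$
Since $a_m(1)$ is nonnegative and nondecreasing in $m$, the real part gives $\rho_n=O(n^{-2\gamma/3})$. The imaginary part gives
$$\sum_j\beta_je^{-lj/n}=(1-e^{-l/n})\sum_me^{-l\tau}b_m=O(l\,n^{-2\gamma/3}).$$

Now use Lemma 2.3 with $x_j=\beta_j$, $\alpha=n^{-\gamma/2}\sqrt d$ and $y_j=n\beta_j^2/\alpha$. Its hypothesis holds because $|\beta_j|\le\alpha/n+y_j$. The bound on $\kappa_m$ gives $\sum_jy_je^{-j/n}\le Cn^{-\gamma}/\alpha$. Taking $d=\lfloor c\log n\rfloor$ with $c$ small, we conclude that $b_n=O(\eta_n)$.

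Considering $|y|\le1$ and $|y|>1$ separately, one checks that
$$\bigl|e^{iuy}-1-iuy+\tfrac12u^2y^2-iu^3(\sin y-y)\bigr|\le C(u^2+u^4)\min(y^4,y^2).$$
Hence
$$z_n(u)=iu^3b_n+O\bigl((u^2+u^4)\rho_n\bigr).\tag{3.3}$$
For $|u|\le\log n$, (2.3) now gives
$$|\varphi_n(u/\sqrt n)-e^{-u^2/2}|\le C\eta_n(u^2+u^4)e^{-u^2/2}+Cu^4/n.$$
For $\log n<|u|\le n^{1/3}$ we use a shorter sum. Let $m=\lceil nu^{-2}\log^2n\rceil$ and $v=u\sqrt{m/n}$. For large $n$ we have $n^{1/3}\le m\le n$ and $\log n\le|v|\le2\log n$. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$,
$$|\varphi_n(u/\sqrt n)|\le|\varphi_m(v/\sqrt m)|\le\exp\bigl(-v^2/2+Cv^4(\rho_m+1/m)\bigr)\le Ce^{-(\log n)^2/2}.$$
Esseen's smoothing inequality [Fe] with cutoff $n^{1/3}$ proves (a).

(b) Let $h_n=n^{3/2}\eta_n$, $T(m)=\sum_nh_n\omega_n(m)$ and $s_j=T(j)-T(j-1)$. Let $B_j$ be centered and supported on the two roots of $x^2=s_jx+1$. Its second, third and fourth moments are $1$, $s_j$ and $1+s_j^2$. Put $X_j=(\zeta_j+B_j)/\sqrt2$, where the $\zeta_j$ are standard normal and all these variables are independent. By Lemma 2.4,
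$$\sum_{j\le m}EB_j^4\le Cm^{2-\gamma},\qquad|T(m)|\le Cm^{(3-\gamma)/2}.$$
With $u=t\sqrt m$, it follows that
$$\sum_{j\le m}\bigl(Ee^{itB_j/\sqrt2}-1\bigr)=-\frac{u^2}4-\frac{iT(m)t^3}{12\sqrt2}+O(m^{-\gamma}u^4).$$
This sum and $-u^2/4$ both lie in the closed left half-plane, where the exponential function has bounded second derivative. Arguing as for (2.3) and expanding at $-u^2/4$, we get, for all $t$,
$$\varphi_m(t)=e^{-u^2/2}\Bigl(1-\frac{iT(m)t^3}{12\sqrt2}\Bigr)+O\bigl(m^{-\gamma}(u^4+u^8)e^{-u^2/4}\bigr).$$
By Fourier inversion, uniformly in $x$,
$$P(S_m\le x)-\Phi(x/\sqrt m)=\frac{T(m)}{24\sqrt2\,\pi}\int t^2e^{-itx-mt^2/2}\,dt+O(m^{-\gamma}).$$
At $x=0$ and $m=m_n$, this gives $\delta_{m_n}\ge c\eta_n$ for large $n$.

To estimate $D(p)$, apply Lemma 2.4(c) with $z=(1-p)e^{-t^2/2}$. The main terms with $n<m<2n$ contribute at most
$$Cp\,h_nn^{-1}\int t^2e^{-nt^2/2}\,dt\le Cp/n.$$
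Summing over dyadic $n$ gives $D(p)\le Cp+CE[N_p^{-\gamma}]=O(p^\gamma)$. ∎

For identically distributed summands, conditioning loses nothing on this scale of rates.

**Theorem 3.5.** *Let the $X_j$ be i.i.d., centered and of variance one, and let $0<\gamma\le1/2$. The following are equivalent:*

(i) *$\Delta(p)=O(p^\gamma)$;*

(ii) *$\delta_n=O(n^{-\gamma})$;*

(iii) *as $x\to\infty$, $E[X_1^2;|X_1|>x]=O(x^{-2\gamma})$ and, if $\gamma=1/2$, also $E[X_1^3;|X_1|\le x]=O(1)$.*

*Proof.* The equivalence of (ii) and (iii) is Ibragimov's theorem [Ib]. By (1.1) and (2.1), (ii) implies (i).

Assume (i). Since $nP(|X_1|>\sqrt n)\le k_n=O(n^{-\gamma})$, we have $P(|X_1|>x)=O(x^{-2-2\gamma})$. This gives the first part of (iii), and also
$$\rho_n\le k_n+E[X_1^2;|X_1|>\sqrt n]=O(n^{-\gamma}).$$
Here $z_m=\tau z_n$, and $|z_n|^2=O(n^{-\gamma})$ on $[1,2]$ by (3.3). Linearizing (2.9) with $r=1$ gives $\langle z_n\rangle=O(n^{-\gamma})$, so $b_n=O(n^{-\gamma})$ by (3.3). Finally,
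$$b_n=-\frac1{6\sqrt n}E[X_1^3;|X_1|\le\sqrt n]+O(\rho_n).$$
For $\gamma=1/2$ this bounds the truncated third moment at the points $x=\sqrt n$. The tail estimate extends the bound to all $x$. ∎

### 3.3. The martingale case

Without independence, even bounded increments of equal variance give no power rate.

**Theorem 3.6.**

(a) *Let $(S_n)$ be a martingale with $S_0=0$ and $V_n=O(n)$. If (R) holds for some $\gamma>0$, then $\delta_n=O((\log n)^{-1/2})$.*

(b) *There is a martingale with $|X_j|\le\sqrt2$ and $\sigma_j=1$ for which $\Delta(p)=O(\sqrt p)$ and $\limsup\delta_n\sqrt{\log n}>0$.*

*Proof.* (a) Fix $y$ and put
$$g_m=E|S_m/\sqrt n-y|-E|\sqrt\tau\,\zeta-y|,\qquad x_j=g_j-g_{j-1}.$$
The first expectation is nondecreasing in $m$. The derivative of the second with respect to $\tau$ is at most $(2\pi\tau)^{-1/2}$. Hence $x_j\ge-1/\sqrt{jn}$. For $l\ge1$,
$$\Bigl|\sum_jx_je^{-lj/n}\Bigr|\le l\int|H_{n,l}(v)|\,dv\le Cl\int\min(n^{-\gamma},v^{-2})\,dv\le Cl\,n^{-\gamma/2}.$$
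Apply Lemma 2.3 with $\alpha=1$, $y_j=0$ and $d=\lfloor c\log n\rfloor$ for small $c$. Uniformly in $y$, it gives
$$g_n=2\int_{-\infty}^y\bigl(P(S_n\le v\sqrt n)-\Phi(v)\bigr)\,dv=O(1/\log n).$$
Suppose that the integrand has absolute value $\delta$ at some point. Since distribution functions are monotone and $\Phi$ is $1$-Lipschitz, its integral over an adjacent interval of length $\delta$ has absolute value at least $\delta^2/2$. This proves (a).

(b) We prescribe the marginals and solve for the transition probabilities, a discrete form of Dupire's construction [Du]. Let $\mu_m^0(x)=4^{-m}\binom{2m}{m+x}$ be the law of the lazy simple random walk, and let $\nabla^2$ be the central second difference in $x$. Then $\mu_{m+1}^0=\mu_m^0+\frac14\nabla^2\mu_m^0$.

Fix a smooth odd function $\psi$ supported in $[-1,1]$ with $\psi(y)=y$ near zero. With $r_n=\sqrt{n/\log n}$, put
$$g_m(x)=\theta\sum_n\frac{r_n^2}{\sqrt n}\,\omega_n(m)\,\psi(x/r_n).$$
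For $n\le m<2n$, the functions $\nabla^2g_m$ and $g_{m+1}-g_m$ are $O(\theta/\sqrt n)$, by the smoothness of $\psi$ and Lemma 2.4(b). They are supported in $|x|\le r_n+1$, where $\mu_m^0\ge c/\sqrt n$. Fix $\theta>0$ so small that both are at most $\mu_m^0/8$ in absolute value. Then
$$\mu_m=\mu_m^0+\nabla^2g_m,\qquad f_m=\tfrac14\mu_m^0+g_{m+1}-g_m$$
satisfy $0\le f_m\le\mu_m/2$ and $\mu_{m+1}=\mu_m+\nabla^2f_m$.

Start a Markov chain at $0$. At time $m$ let it move from $x$ to each of $x\pm1$ with probability $f_m(x)/\mu_m(x)$, and otherwise stay at $x$. This chain is a martingale with marginals $\mu_m$. Let $S_m$ be $\sqrt2$ times its position. Since $g_m$ is odd, $E[S_m^2]=m$, so $\sigma_j=1$.

At an integer $x$, the distribution functions of $\mu_m$ and $\mu_m^0$ differ by $g_m(x+1)-g_m(x)$. At $x=0$ and $m=m_n$ this equals $\theta/(2\sqrt{\log n})$. By Lemma 2.4(c), its average over $m=N_p$ is $O(p)$, uniformly in $x$. The normal approximation error of $\mu_m^0$ is $O(m^{-1/2})$, so both claims follow. ∎

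### 3.4. Unbounded variances

Finally, we show that the Cesàro condition of [Dö] cannot replace the boundedness of the variances in Theorem 3.1(a).

**Theorem 3.7.** *For every integer $A\ge2$ there are independent symmetric $X_j$ with $\sigma_j>0$, finite third moments and $V_n/n\to1$, such that $\Delta(p)=O(\sqrt p)$ and*
$$B(p)\ge E[\delta_{N_p}]\ge c\,p^{1/A}\qquad\text{for all small }p.$$

*Proof.* The sum will move essentially only at the times $k^A+1$. We choose its jumps to cancel the resulting discretization error.

*Target distributions.* Let $\mathcal D$ be the Taylor polynomial of degree $A$ of $y/(1-e^{-y})$, evaluated at $y=\partial_s$. For smooth $f$,
$$\mathcal Df(k)-\mathcal Df(k-1)=f'(k)+O\Bigl(\sup_{[k-1,k]}|f^{(A+2)}|\Bigr),\tag{3.4}$$
because the formula is exact for polynomials of degree at most $A+1$. Let $G(s)=\Phi(xs^{-A/2})$, so that $|G^{(i)}(s)|\le C_is^{-i}$ uniformly in $x$, and put $F_k(x)=\mathcal DG(k)$.

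With $w=k^At^2/2$, the Fourier–Stieltjes transform of $F_k$ has the form
$$\hat F_k(t)=e^{-w}\Bigl(1+\sum_{i=1}^Ak^{-i}P_i(w)\Bigr),$$
where the $P_i$ are polynomials with $\deg P_i\le i$ and $P_i(0)=0$. Expand the logarithm of the bracket in powers of $1/k$. This gives polynomials $R_i$ with the same two properties such that, for large $k$ and $w\le\sqrt k$,
$$\log\hat F_k(t)=\Lambda_k(t)+O\bigl(k^{-A-1}w(1+w)^A\bigr),\qquad\Lambda_k(t)=-w+\sum_{i=1}^Ak^{-i}R_i(w).$$

*The jumps.* Let $\ell_k=k^A-(k-1)^A$ and $v=t\sqrt{\ell_k}$. The last sum is a fixed linear combination of the monomials $k^{Aj-i}t^{2j}$ with $1\le j\le i\le A$. Hence
$$\Lambda_k(t)-\Lambda_{k-1}(t)=-\frac{v^2}2+\sum_{j=1}^A\varepsilon_{k,j}v^{2j},\qquad\varepsilon_{k,j}=O(1/k).$$
The Gauss quadrature rule for $N(0,1/2)$ with $2A+2$ nodes is symmetric, has positive weights and reproduces the moments up to order $2A$. Its squared nodes take $A+1$ distinct values. By the invertibility of the Vandermonde matrix, every small change of the moments of orders $2,4,\dots,2A$ is realized by a symmetric probability law on these nodes.

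For some $k_0$ and all $k>k_0$, we thus find symmetric, uniformly bounded $B_k$ such that, uniformly in $k$ and $|v|\le c$,
$$\log Ee^{ivB_k}=-\frac{v^2}4+\sum_{j=1}^A\varepsilon_{k,j}v^{2j}+O(v^{2A+2}).$$
Take the $B_k$ and standard normal $\zeta_k$ all independent. Put $U_k=\sqrt{\ell_k}\,(\zeta_k/\sqrt2+B_k)$ for $k>k_0$ and $U_k=\sqrt{\ell_k}\,\zeta_k$ otherwise. Let $T_k=U_1+\dots+U_k$.

For large $k$ and $w\le\sqrt k$, telescoping gives
$$\log Ee^{itT_k}=\Lambda_k(t)+O\bigl(t^2+k(w/k)^{A+1}\bigr)=\Lambda_k(t)+O\bigl(k^{-A}w(1+w)^A\bigr).$$
In this range, $Ee^{itT_k}-\hat F_k(t)=O(k^{-A}w(1+w)^Ae^{-w})$. For $w>\sqrt k$ both transforms are $O(e^{-w/2})$. Fourier inversion yields
$$\sup_x|P(T_k\le x)-F_k(x)|=O(k^{-A}).\tag{3.5}$$

Let $X_j=U_k$ if $j=k^A+1$ with $k\ge1$, and $X_j=0$ otherwise. To make all variances positive, add to each $X_j$ an independent symmetric term $\pm2^{-j}$. Since $\operatorname{Var}U_k=\ell_k(1+O(1/k))$, we have $V_n/n\to1$.

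*The geometric sum.* The added terms move $W_p$ by at most $\sqrt p$, so they change $\Delta(p)$ by $O(\sqrt p)$. Without them, $S_{N_p}=T_K$, where $T_0=0$ and
$$P(K\ge k)=e^{-\lambda k^A},\qquad\lambda=-\log(1-p).$$
Let $p\le1/2$. We have $P(K=0)=p$ and $E[K^{-A};K\ge1]\le CE[1/N_p]=O(\sqrt p)$. Also $F_k(x)\to1/2$ as $k\to\infty$. By (3.5), summation by parts and (3.4), uniformly in $x$,
$$P(T_K\le x)=\frac12-\sum_{k\ge2}(1-e^{-\lambda k^A})\bigl(G'(k)+O(k^{-A-2})\bigr)+O(\sqrt p).$$
The error terms inside the sum contribute $O(p)$.

The function $f(s)=(1-e^{-\lambda s^A})G'(s)$ satisfies $|f^{(i)}(s)|\le C_i\,p\,s^{A-1-i}$ for $i\ge0$, and $f$ and its derivatives vanish at infinity. The Euler–Maclaurin formula on $[1,\infty)$, with remainder involving $f^{(A+1)}$, gives $\sum_{k\ge2}f(k)=\int_0^\infty f+O(p)$. By integration by parts,
$$\frac12-\int_0^\infty f(s)\,ds=\int_0^\infty\lambda e^{-\lambda r}\,\Phi(x/\sqrt r)\,dr.$$
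This is the Laplace distribution function of variance $1/\lambda$. As $p/\lambda=1+O(p)$, we obtain $\Delta(p)=O(\sqrt p)$.

*The partial sums.* If $k^A<m<m'\le(k+1)^A$, then $|S_m-S_{m'}|\le2^{-m}$. Therefore
$$\delta_m+\delta_{m'}\ge d_{\mathcal K}\bigl(N(0,m),N(0,m')\bigr)-2^{-m}.$$
For $m'=m+\lfloor\ell_{k+1}/2\rfloor$ and large $k$, the right-hand side is at least $c/k$. The average of $\delta_m$ over this block is thus at least $c/k$. Hence, for small $p$,
$$E[\delta_{N_p}]\ge cp\sum_{m\le1/p}\delta_m\ge c\,p^{1/A}.\qquad∎$$

**Remark 3.8.** For independent summands with $V_n/n\to1$ and $\Delta(p)=O(\sqrt p)$, Theorem 3.6(a) still gives $\delta_n=O((\log n)^{-1/2})$, while Theorem 3.7 shows that no power rate holds for the whole class. We have not determined the optimal rate in this class.
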